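\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{algorithm}[definition]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\Rmin}{\mathbb{R}_{\min}}

\title{On compact general solutions of max-plus two-sided linear systems by max-plus and min-plus matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-plus algebra is the set $\R\cup\{-\infty\}$ with $\max$ as its addition and $+$ as its multiplication.
The solution set of a two-sided system $A\otimes\bm{x}=B\otimes\bm{x}$ of $m$ equations in $n$ unknowns may need exponentially many generators.
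We show that this growth disappears when max-plus and min-plus matrices are applied alternately to a vector of free parameters.
For every system that has a finite solution, the finite solutions are exactly the values of such a product of $n+1$ matrices of size polynomial in $m$ and $n$.
If the solution set is projectively bounded, then $O(n)$ matrices of polynomial size do the same with only as many parameters as the dimension of this set.
If the finite entries are integers of absolute value at most $K$, then any number $k\geq 3$ of matrices suffices, with size $O(mn^3(nK)^{1/(k-1)}\log(nK))$.
In the worst case, the exponent $1/(k-1)$ is optimal, polynomial size requires $\Omega(n)$ matrices, and two matrices do not suffice for pseudo-polynomial size.
\end{abstract}

{\it 2020MSC}: 15A80, 15A06, 68Q06

\section{Introduction}

The max-plus algebra is the semiring on $\R\cup\{-\infty\}$ with sum $a\oplus b=\max(a,b)$ and product $a\otimes b=a+b$.
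It arose in the analysis of industrial processes and has become a standard language for scheduling and discrete event systems~\cite{Baccelli,Butkovic,Green}.
Replacing $\max$ by $\min$ gives the min-plus algebra, whose operations are written $\oplus'$ and $\otimes'$.

Much work has been devoted to finding one solution of a two-sided system $A\otimes\bm{x}=B\otimes\bm{x}$.
The alternating method~\cite{GB} multiplies a vector by max-plus and min-plus matrices in turn, and takes pseudo-polynomial time for integer matrices.
The problem is equivalent to solving a mean payoff game~\cite{AGG}.
Recent preprints give strongly polynomial algorithms for these games; see Comin~\cite{Comin}, who refines an algorithm due to OpenAI.

Describing all solutions is a different matter.
Over a field, Gaussian elimination yields a general solution $\bm{x}=P\bm{u}$ of polynomial size, with as many free parameters as the dimension of the solution space.
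A max-plus solution set is also finitely generated~\cite{BH}, and hence has the form $\{P\otimes\bm{u}\}$.
The columns of $P$ can be found by the tropical double description method~\cite{DD}, and they are known explicitly for two inequalities~\cite{SW}.
Their number obeys a McMullen-type bound~\cite{AGK}, but it can be exponential.
Other methods split the solution set into pieces defined by ordinary inequalities~\cite{LP} or by sparsified matrices~\cite{Krivulin}, and the number of pieces can be exponential too.

Ooga, Nishida and Watanabe~\cite{ONW} proposed to describe the solutions by min-plus combinations instead.
For a projectively bounded solution set, they compute a small matrix $Q$ whose min-plus image is the min-plus linear closure of this set.
The formula $\bm{x}=Q\otimes'\bm{u}$ is exact only if the solution set is closed under $\min$, in which case it also has at most $n$ max-plus generators~\cite{JK}.
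This leads us to ask what can be achieved with both kinds of matrices.
Their compositions are the min-max functions of~\cite{Gunawardena}.
Solution sets are known to be retracts under such functions~\cite{AGV}.
However, the usual formula for the retraction contains a full generating matrix, and the number of steps of the alternating method depends on the magnitude of the entries.

The aim of this paper is to obtain a compact general solution for every two-sided system and to determine how small it can be.
We consider formulas
\begin{align*}
\bm{x}=M_k\otimes\bigl(M_{k-1}\otimes'(M_{k-2}\otimes\cdots\bm{u})\bigr),\qquad \bm{u}\in\R^p,
\end{align*}
in which $\bm{u}$ is unrestricted and whose values are exactly the finite solutions.
We call $k$ the length of the formula, and the largest number of rows or columns of a matrix its width.
Suppose that the system has $m$ equations, $n$ unknowns and a finite solution.
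For each $k\geq3$, we construct a formula of length at most $k$ and width $(mn)^{O(1+n/k)}$.
If the finite entries are integers of absolute value at most $K$, we also obtain width $O(mn^3(nK)^{1/(k-1)}\log(nK))$ (Theorem~\ref{main}).
If the solution set is projectively bounded, then length $O(n)$ and polynomial width can be combined with the least possible number of parameters, namely the dimension (Theorem~\ref{param}).
For integer systems, the formulas of polynomial width are computed in polynomial time from one finite solution and, in the last case, the dimension.
They are far from injective, and they do not list a basis.

We also prove lower bounds, which hold whichever kind of matrix comes last.
There are systems with entries in $\{0,-\infty\}$ and $m=O(n)$ for which length two forces width $2^{\Omega(\sqrt n)}$ (Theorem~\ref{two}).
Thus, three is the least length that gives pseudo-polynomial width for all integer systems with a finite solution.
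Furthermore, the exponent $1/(k-1)$ is exact, and the exponent $n/k$ is correct up to a constant factor (Theorem~\ref{tradeoff}).

Some of our tools come from complexity theory.
A set with an efficient verifier is the range of an efficient map that returns a default element on invalid certificates~\cite{CR}; see~\cite{Beyersdorff} for ranges of shallow Boolean circuits.
Here, the map must be continuous, monotone and compatible with scalar multiplication, and it must return an exact solution even while its input passes from one certificate to another.
Lemma~\ref{select} meets these requirements.
We also use the standard representation of a bit by two wires, digit extraction of the kind used for generative networks~\cite{BT}, and expander codes~\cite{SS}.

Section~2 fixes the notation and defines general solutions.
In Section~3, we encode the generators of a solution set by Boolean strings.
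Section~4 turns these encodings into general solutions, and Section~5 contains the lower bounds.
In Section~6, we reduce the number of parameters and summarize the construction as an algorithm.

\section{Max-plus algebra}

\subsection{Max-plus and min-plus algebras}

We write $\varepsilon=-\infty$, $\Rmax=\R\cup\{-\infty\}$, $\Rmin=\R\cup\{+\infty\}$ and $[n]=\{1,\dots,n\}$.
For a matrix $P=(p_{ij})$ over $\Rmax$, a matrix $Q=(q_{ij})$ over $\Rmin$ and a real vector $\bm{u}$, we have
\begin{align*}
(P\otimes\bm{u})_i=\max_j\,(p_{ij}+u_j),\qquad (Q\otimes'\bm{u})_i=\min_j\,(q_{ij}+u_j).
\end{align*}
The support of a vector is the set of indices of its real entries, and a vector is finite if all its entries are real.
A max-plus subspace is a subset of $\Rmax^n$ that contains $\bm{x}\oplus\bm{y}$ and $\lambda\otimes\bm{x}$ together with $\bm{x}$ and $\bm{y}$, for all $\lambda\in\Rmax$.
Following~\cite{ONW}, we call it projectively bounded if all its elements other than $(\varepsilon,\dots,\varepsilon)^T$ are finite.

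\subsection{Alternating products}

\begin{definition}
A max-plus factor is a map $\bm{u}\mapsto P\otimes\bm{u}$, and a min-plus factor is a map $\bm{u}\mapsto Q\otimes'\bm{u}$, where every row of the matrix has a real entry.
An \emph{alternating product} of \emph{length} $k$ is a composition $F\colon\R^p\to\R^n$ of $k$ factors whose kinds alternate.
Its \emph{width} is the largest number of rows or columns of its matrices.
It is a \emph{general solution} with $p$ parameters for a max-plus subspace $V$ if $F(\R^p)=V\cap\R^n$.
\end{definition}

An alternating product is continuous, piecewise affine and monotone, and it satisfies $F(\lambda\otimes\bm{u})=\lambda\otimes F(\bm{u})$.
A factor of either kind can pass a value on unchanged.
Hence, a computation in $h$ rounds, each of which forms maxima and minima of earlier values shifted by constants, is an alternating product of length at most $2h$.
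Its width is at most the total number of values.

\begin{example}\label{exm}
Consider the inequalities
\begin{align}\label{pairs}
x_0\leq x_i\oplus y_i\qquad(i\in[\nu]).
\end{align}
They form a two-sided system, because $f\leq g$ is equivalent to $f\oplus g=g$.
We will see in Lemma~\ref{maxmin} that its solution set needs at least $2^\nu$ generators.
Nevertheless,
\begin{align*}
x_i=u_i,\qquad y_i=v_i,\qquad x_0=u_0\oplus'(u_1\oplus v_1)\oplus'\cdots\oplus'(u_\nu\oplus v_\nu)
\end{align*}
is a general solution of length $2$ and width $3\nu+1$.
\end{example}

\section{Max-plus linear systems}

\subsection{Generators of the solution set}

Let $A=(a_{ij})$ and $B=(b_{ij})$ be in $\Rmax^{m\times n}$ with $n\geq2$, and let $S(A,B)$ be the solution set of
\begin{align}\label{sys}
A\otimes\bm{x}=B\otimes\bm{x}.
\end{align}
Throughout the paper, we assume that \eqref{sys} has a finite solution $\bm{x}^0$.
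Any system with a solution other than $(\varepsilon,\dots,\varepsilon)^T$ has a finite one after we delete the unknowns that equal $\varepsilon$ in all solutions.
The finite solutions determine $S(A,B)$, since a solution $\bm{x}$ is the limit of $\bm{x}\oplus\lambda\otimes\bm{x}^0$ as $\lambda\to-\infty$.
They form a finite union of polyhedra, and the largest dimension $d$ of these polyhedra is called the dimension of $S(A,B)$.

Let $K$ be the maximum of $1$ and the absolute values of the real entries of $A$ and $B$, and put $L=2nK$.
We call \eqref{sys} an integer system if these entries are integers.
Let $\Delta$ be the list consisting of $0$ and all real differences $\pm(a_{hj}-b_{hl})$ of two entries in a common row $h$.
It has at most $2mn^2+1$ members.
A vector $\bm{g}\in\Rmax^n$ is a \emph{tree vector} if its support carries a rooted tree such that $\bm{g}$ is $0$ at the root and $g_j-g_{j'}\in\Delta$ whenever $j'$ is the parent of $j$.
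The real entries of a tree vector lie in $[-L,L]$.
The first half of the next proof is the usual Kleene star argument.

\begin{lemma}\label{tree}
Every finite solution $\bm{x}$ can be written as $\bigoplus_{l=1}^{d}\lambda_l\otimes\bm{g}^l$, where each $\bm{g}^l$ is a tree vector in $S(A,B)$ and each $\lambda_l$ is an entry of $\bm{x}$.
\end{lemma}

\begin{proof}
We may ignore the equations whose two sides are identically $\varepsilon$.
For each other row $h$, choose indices $j_h$ and $l_h$ at which $\bm{x}$ attains the maximum on the left and on the right, respectively.
Define a digraph on $[n]$ as follows.
Each real $a_{hj}$ gives an arc $j\to l_h$ of weight $a_{hj}-b_{hl_h}$, and each real $b_{hj}$ gives an arc $j\to j_h$ of weight $b_{hj}-a_{hj_h}$.
Consider the conditions
\begin{align}\label{arcs}
y_l\geq y_j+w\quad\text{for every arc $j\to l$ of weight $w$.}
\end{align}
They imply that each side of each equation is at most the other side, and hence that $\bm{y}\in S(A,B)$.
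The vector $\bm{x}$ satisfies \eqref{arcs}, so no cycle has positive weight.

Let $g^i_j$ be the largest weight of a path from $i$ to $j$, or $\varepsilon$ if there is none.
Then $\bm{g}^i$ satisfies \eqref{arcs}, and a tree of longest paths shows that it is a tree vector.
Since $g^i_i=0$ and $x_i\otimes\bm{g}^i\leq\bm{x}$, we have $\bm{x}=\bigoplus_{i\in[n]}x_i\otimes\bm{g}^i$.

Take a minimal set $I\subset[n]$ of terms whose sum is still $\bm{x}$.
Each of these terms is the only one attaining the maximum in some coordinate.
Small independent changes of the $|I|$ coefficients therefore move $|I|$ coordinates of the solution independently.
Thus $|I|\leq d$, and we repeat a term if necessary.
\end{proof}

\subsection{Boolean codings of the generators}

A literal is a pair $(e,v)$ of a Boolean variable $e$ and a value $v\in\{0,1\}$.
It is true under an assignment $\sigma$ if $\sigma_e=v$.
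A clause is a nonempty set of literals, and $\sigma$ satisfies a set of clauses if each clause contains a true literal.

\begin{definition}
An \emph{$(r,\beta,s)$-coding} of a max-plus subspace $V\subset\Rmax^n$ consists of
\begin{enumerate}
\item a set $\Gamma$ of at most $s$ clauses in at most $s$ Boolean variables, and
\item for each $j\in[n]$ and $t\in[r]$, a nonempty set $J_{jt}$ of at most $\beta$ variables and a table $w_{jt}\colon\{0,1\}^{J_{jt}}\to\Rmax$, which is real-valued for $t<r$.
\end{enumerate}
An assignment $\sigma$ defines a vector $\bm{g}(\sigma)$ by
\begin{align*}
g_j(\sigma)=\sum_{t=1}^r w_{jt}(\sigma|_{J_{jt}}).
\end{align*}
We require that $\bm{g}(\sigma)\in V$ for all $\sigma$ satisfying $\Gamma$, and that every finite vector of $V$ be a max-plus linear combination of these vectors.
\end{definition}

We obtain the clauses from Boolean circuits with NOT gates and with AND and OR gates of arbitrary fan-in.
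Introduce one variable for each input and each gate, write the rule of each gate as clauses, and add a clause stating that the circuit accepts~\cite{Tseitin}.
The satisfying assignments are then the accepting computations, and $s$ is linear in the size of the circuit, wires included.

\begin{proposition}\label{intcode}
For an integer system and $2\leq r\leq\lceil\log_2(2L+1)\rceil$, the set $S(A,B)$ has an $(r,\beta,s)$-coding with $2^\beta=O((nK)^{1/r})$ and $s=O(mn\log(nK))$.
\end{proposition}

\begin{proof}
Write each $g_j+L$ with $r$ digits of $\lceil r^{-1}\log_2(2L+1)\rceil$ bits, and attach to the last digit a flag that means $g_j=\varepsilon$.
Let $J_{jt}$ consist of the bits of the $t$th digit.
The table $w_{jt}$ returns the digit multiplied by its place value.
For $t=r$, it also subtracts $L$, and it returns $\varepsilon$ if the flag is set.
Every tree vector has such a representation.
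The equality $A\otimes\bm{g}=B\otimes\bm{g}$ is tested by $O(mn)$ additions and comparisons of numbers with $O(\log(nK))$ bits.
We take the clauses of this circuit and apply Lemma~\ref{tree}.
\end{proof}

For real entries, we use the following theorem of Frank and Tardos~\cite{FT}.
Given $\bm{w}\in\mathbb{Q}^M$ and an integer $h\geq2$, one can compute in polynomial time a vector $\bar{\bm{w}}\in\mathbb{Z}^M$, with $O(M^3+M^2\log h)$ bits in each entry, such that $\bm{c}^T\bm{w}$ and $\bm{c}^T\bar{\bm{w}}$ have the same sign for all $\bm{c}\in\mathbb{Z}^M$ with $\|\bm{c}\|_1<h$.
Such a vector also exists for real $\bm{w}$, because finitely many rational linear sign conditions that hold at a real point hold at a rational point.

\begin{proposition}\label{realcode}
For arbitrary real entries and $2\leq r\leq n$, the set $S(A,B)$ has an $(r,\beta,s)$-coding with $2^\beta=(mn)^{O(n/r)}$ and $s=(mn)^{O(1)}$.
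Its clauses come from a circuit $\Theta$ with $O(n\log(mn))$ inputs and depth $O(n)$.
Every tree vector in $S(A,B)$ equals $\bm{g}(\sigma)$ for a satisfying assignment $\sigma$.
\end{proposition}

\begin{proof}
For each $j\in[n]$, the input specifies in binary an index $\pi(j)\in[n]$, the position of a member $\delta_j$ in the list $\Delta$, and a flag.
Unused bit patterns are given default meanings.
The input represents the vector with $g_j=\varepsilon$ if $j$ is flagged, and
\begin{align}\label{pathsum}
g_j=\delta_j+\delta_{\pi(j)}+\cdots+\delta_{\pi^{n-1}(j)}
\end{align}
otherwise.
A tree vector is represented by its parent map, with $\pi(i)=i$ and $\delta_i=0$ at the root $i$.

Whether $A\otimes\bm{g}=B\otimes\bm{g}$ holds depends only on the flags and on the signs of those differences $(a_{hj}+g_j)-(b_{hl}+g_l)$ whose terms are all real.
Each of them is an integer combination of the real entries of $A$ and $B$, with coefficients of total absolute value at most $4n+2$.
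By the theorem above, we may replace the entries in this test by integers with $(mn)^{O(1)}$ bits.

The circuit $\Theta$ follows $\pi$ for $n$ steps, computes the positions in $\Delta$ of all summands of \eqref{pathsum}, adds the corresponding integers, and performs the test.
A table look-up, an addition of two integers and a comparison each have constant depth and polynomial size~\cite{CSV}.
Hence, $\Theta$ has depth $O(n)$ and polynomial size.

Divide the summands of \eqref{pathsum} into $r$ nonempty groups of at most $\lceil n/r\rceil$ members.
Let $J_{jt}$ consist of the variables that hold the positions of the summands in the $t$th group, together with the flag if $t=r$.
The table $w_{jt}$ returns the sum of the original real numbers, or $\varepsilon$ if the flag is set.
By Lemma~\ref{tree}, this is a coding.
\end{proof}

\section{Description of solutions by alternating products}

\subsection{Selection of a generator}

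Fix a coding, and let $\bm{z}$ be a real vector with one entry for each literal.
Define an assignment $\sigma(\bm{z})$ by setting the variable $e$ to $1$ if $z_{e,1}>z_{e,0}$ and to $0$ otherwise.
Put
\begin{align*}
\theta=\min_e\max(z_{e,0},z_{e,1}),\qquad \eta=\max_e\min(z_{e,0},z_{e,1}).
\end{align*}
Then $z_\ell\geq\theta$ for every literal $\ell$ that is true under $\sigma(\bm{z})$, and $z_\ell\leq\eta$ for every false one.
We do not assume that $\eta\leq\theta$.
In the following lemma, a multiple of one known vector of $V$ covers all contributions of the false literals.

\begin{lemma}\label{select}
Let $V$ have an $(r,\beta,s)$-coding with $r\geq2$, and let $\bm{x}^0\in V$ be finite.
There are a finite scalar multiple $\bar{\bm{x}}$ of $\bm{x}^0$ and an alternating product $H$ such that, for all $\bm{z}$,
\begin{align*}
H(\bm{z})=
\begin{cases}
\theta\otimes\bm{g}(\sigma(\bm{z}))\oplus\eta\otimes\bar{\bm{x}} & \text{if $\sigma(\bm{z})$ satisfies $\Gamma$},\\
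\eta\otimes\bar{\bm{x}} & \text{otherwise}.
\end{cases}
\end{align*}
The product $H$ has length $r+1$ and width $O(n2^\beta s)$, and its last factor is max-plus.
\end{lemma}

\begin{proof}
Let $c_{jt}$ be a real upper bound for the table $w_{jt}$, and choose the multiple $\bar{\bm{x}}$ so that $\bar{x}_j\geq\sum_t c_{jt}$ for all $j$.
By increasing $c_{jr}$, we may assume equality.
We subtract $c_{jt}$ from $w_{jt}$, which is undone by adding $\bar{x}_j$ to the $j$th row of the last factor.
It therefore suffices to construct $H$ when $\bar{\bm{x}}=(0,\dots,0)^T$ and all table values are at most $0$.

Write $\sigma=\sigma(\bm{z})$.
Add to $\Gamma$ the clause $\{(e,0),(e,1)\}$ for every variable $e$, and put
\begin{align*}
\gamma=\min_{C\in\Gamma}\max_{\ell\in C}z_\ell.
\end{align*}
The new clauses give $\gamma\leq\theta$.
Thus, $\gamma=\theta$ if $\sigma$ satisfies $\Gamma$, and $\gamma\leq\eta$ otherwise.

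For $\tau\in\{0,1\}^{J_{jt}}$, put $Z_\tau=\min_{e\in J_{jt}}z_{e,\tau_e}$ and $\bar Z_\tau=\max_{e\in J_{jt}}z_{e,1-\tau_e}$.
If $\tau=\sigma|_{J_{jt}}$, then $Z_\tau\geq\theta$ and $\bar Z_\tau\leq\eta$.
Otherwise, $Z_\tau\leq\eta$ and $\bar Z_\tau\geq\theta$.
Define
\begin{align*}
T_{jt}(y)=
\begin{cases}
\max_\tau\min(y+w_{jt}(\tau),\,Z_\tau) & \text{if $r-t$ is even},\\
\min_\tau\max(y+w_{jt}(\tau),\,\bar Z_\tau) & \text{if $r-t$ is odd}.
\end{cases}
\end{align*}
With $w=w_{jt}(\sigma|_{J_{jt}})$, we have in both cases
\begin{align*}
\min(y+w,\theta)\leq T_{jt}(y)\leq\max(y+w,\eta).
\end{align*}
Let $Y_j=T_{jr}\circ\cdots\circ T_{j1}(\gamma)$.
Since $\gamma\leq\theta$ and the table values are at most $0$, induction on $t$ gives
\begin{align*}
\gamma+g_j(\sigma)\leq Y_j\leq\max(\gamma+g_j(\sigma),\eta).
\end{align*}
Hence, $H_j:=\max(Y_j,\eta)$ equals $\max(\gamma+g_j(\sigma),\eta)$.
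This is the required value in both cases, because $g_j(\sigma)\leq0$.

It remains to count the factors.
For fixed $\bm{z}$, each $T_{jt}$ is a nondecreasing function of one variable, so it commutes with finite maxima and minima.
Therefore,
\begin{align*}
Y_j=T_{jr}\Bigl(\min_{C\in\Gamma}T_{j,r-1}\bigl(\max_{\ell\in C}T_{j,r-2}\circ\cdots\circ T_{j1}(z_\ell)\bigr)\Bigr),
\end{align*}
where the innermost composition is the identity if $r=2$.
The outer operation of $T_{jt}$ is of the same kind as the inner operation of $T_{j,t+1}$, and so they merge.
The maximum over $\ell$ merges with the inner maximum of $T_{j,r-1}$, and the minimum over $C$ with the inner minimum of $T_{jr}$.

Thus, for $t\in[r]$, the $t$th factor computes the inner terms of all $T_{jt}$ and passes on $\bm{z}$.
These terms are indexed by $(j,\tau,\ell)$ for $t\leq r-2$, by $(j,\tau,C)$ for $t=r-1$, and by $(j,\tau)$ for $t=r$, where we omit those with $w_{jr}(\tau)=\varepsilon$.
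The $r$th factor is min-plus and also computes all $\min(z_{e,0},z_{e,1})$.
One further max-plus factor yields $H$.
Each factor has $O(n2^\beta s)$ rows and columns.
\end{proof}

\subsection{General solutions}

\begin{proposition}\label{coded}
If a max-plus subspace $V\subset\Rmax^n$ contains a finite vector and has an $(r,\beta,s)$-coding with $r\geq2$, then it has a general solution of length $r+1$ and width $O(n^22^\beta s)$.
\end{proposition}

\begin{proof}
Put $F(\bm{z}^1,\dots,\bm{z}^n)=H(\bm{z}^1)\oplus\cdots\oplus H(\bm{z}^n)$.
The sum merges with the last factor of $H$, so the length and the width are as stated.
By Lemma~\ref{select}, all values of $F$ lie in $V$.

Conversely, let $\bm{x}\in V$ be finite.
In a representation of $\bm{x}$ by the coded vectors, keep for each coordinate one term that attains it.
This gives $\bm{x}=\bigoplus_{l=1}^n\lambda_l\otimes\bm{g}(\sigma^l)$ with real $\lambda_l$ and satisfying assignments $\sigma^l$.
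Choose $\mu<\min_l\lambda_l$ with $\mu\otimes\bar{\bm{x}}\leq\bm{x}$.
Let $\bm{z}^l$ equal $\lambda_l$ on the literals true under $\sigma^l$, and $\mu$ on the others.
Then $F(\bm{z}^1,\dots,\bm{z}^n)=\bm{x}\oplus\mu\otimes\bar{\bm{x}}=\bm{x}$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{main}
Suppose that \eqref{sys} has a finite solution, and let $k\geq3$.
\begin{enumerate}
\item[(i)] If \eqref{sys} is an integer system, then $S(A,B)$ has a general solution of length at most $k$ and width $O(mn^3(nK)^{1/(k-1)}\log(nK))$.
\item[(ii)] For arbitrary real entries, $S(A,B)$ has a general solution of length at most $k$ and width $(mn)^{O(1+n/k)}$.
In particular, it has one of length $n+1$ and width polynomial in $m$ and $n$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{proof}
For (i), apply Propositions~\ref{intcode} and~\ref{coded} with $r=\min(k-1,\lceil\log_2(2L+1)\rceil)$.
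If $r<k-1$, then $(nK)^{1/r}\leq2$, so the bound holds in this case too.
For (ii), apply Propositions~\ref{realcode} and~\ref{coded} with $r=\min(k-1,n)$.
\end{proof}

\begin{example}
Proposition~\ref{coded} does not require a short system of equations.
Fix a prime with valuation $\operatorname{val}$, and let $M$ be an integer matrix whose kernel lies in no coordinate hyperplane.
The tropicalization of this kernel is generated by the vectors $(-\operatorname{val}(v_j))_j$, where $\bm{v}$ runs over the primitive integer kernel vectors of minimal support~\cite{YY}.
There may be exponentially many of them.
However, linear algebra recognizes such a support and computes $\bm{v}$ in polynomial time, and the finite valuations are bounded by a polynomial in the bit length of $M$.
Writing them with two digits gives a coding with $r=2$ and polynomial $2^\beta$ and $s$.
Hence, this tropical linear space has a general solution of length three and polynomial width.
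\end{example}

\section{Lower bounds for the size of general solutions}

\subsection{Products of two factors}

We treat the two orders of the factors separately.
Products of length one are included, since one factor may be the identity.

\begin{lemma}\label{maxmin}
Every general solution of the form $F(\bm{u})=P\otimes(Q\otimes'\bm{u})$ for \eqref{pairs} has width at least $2^\nu$.
\end{lemma}

\begin{proof}
Consider the $2^\nu$ solutions with $x_0=0$ and $\{x_i,y_i\}=\{0,-1\}$ for all $i$.
For each of them, choose a preimage $\bm{u}$ and an index $h$ with $p_{0h}+(Q\otimes'\bm{u})_h=0$.
Suppose that two of these solutions, with preimages $\bm{u}$ and $\bm{v}$, have the same index $h$.
Then $p_{0h}+(Q\otimes'(\bm{u}\oplus'\bm{v}))_h=0$, so $F(\bm{u}\oplus'\bm{v})$ has $x_0\geq0$.
By monotonicity, it has $x_i,y_i\leq-1$ at an index $i$ where the two solutions differ.
This violates \eqref{pairs}.
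\end{proof}

For the other order, we need a good parity check code.
We include the standard probabilistic argument; compare~\cite{SS}.

\begin{lemma}\label{checks}
For every positive multiple $\nu$ of $4$, there is a family $\mathcal{C}$ of at most $3\nu/4$ nonempty subsets of $[\nu]$, each of size at most $16$, with the following property.
Every $I\subset[\nu]$ with $1\leq|I|\leq\nu/10^4$ meets some member of $\mathcal{C}$ in exactly one element.
\end{lemma}

\begin{proof}
Let each element of $[\nu]$ make four independent uniform choices among $\nu/2$ boxes.
Suppose that no box receives exactly one of the $4i$ choices made by a set of $i$ elements.
Then at least $2i$ of these choices repeat an earlier one.
For $i\leq\nu/10^4$, the probability that this happens for some set of size $i$ is at most
\begin{align*}
\binom{\nu}{i}2^{4i}\Bigl(\frac{8i}{\nu}\Bigr)^{2i}\leq\Bigl(\frac{3072\,i}{\nu}\Bigr)^i<3^{-i}.
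\end{align*}
These probabilities sum to less than $1$, so for some outcome the boxes have the required property.
It is preserved when we cut each box into as few pieces of size at most $16$ as possible.
There are at most $\nu/2+4\nu/16$ pieces.
\end{proof}

Take unknowns $x_*$ and $x_{e,v}$ for $e\in[\nu]$ and $v\in\{0,1\}$.
For each $C\in\mathcal{C}$, each $\tau\in\{0,1\}^C$ with an even number of ones, and each $e\in C$, impose
\begin{align}\label{parity}
x_{e,\tau_e}\leq x_*\oplus\bigoplus_{f\in C\setminus\{e\}}x_{f,\tau_f}.
\end{align}
This system has $O(\nu)$ inequalities.

\begin{lemma}\label{minmax}
Every general solution of the form $F(\bm{u})=Q\otimes'(P\otimes\bm{u})$ for \eqref{parity} has width $2^{\Omega(\sqrt\nu)}$.
\end{lemma}

\begin{proof}
Let $F$ have width $N$ and $p$ parameters.
Call a set $W\subset[p]$ a witness for the unknown with index $i$ if $W$ is the support of a row $h$ of $P$ such that $q_{ih}$ is real.
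For $U\subset[p]$, let $D(U)$ be the set of indices that have a witness contained in $U$.
Let $F^0$ be obtained from $F$ by replacing all real entries by $0$.
Then
\begin{align}\label{threshold}
\{i\mid F^0_i(\bm{u})<c\}=D(\{j\mid u_j<c\})\qquad(c\in\R).
\end{align}
The difference $F-F^0$ is bounded, so we can fix $M$ with $|F_i(\bm{u})-F^0_i(\bm{u})|<M/2$ for all $i$ and $\bm{u}$.

Let $\bm{u}$ equal $0$ on $U$ and $M$ elsewhere.
The entries of the solution $F(\bm{u})$ are less than $M/2$ on $D(U)$ and greater than $M/2$ elsewhere.
Hence, every set $D(U)$ is closed in the following sense: if it contains all indices on the right of an inequality \eqref{parity}, then it contains the index on the left.

Call $\sigma\in\{0,1\}^\nu$ a codeword if it has an even number of ones in every $C\in\mathcal{C}$.
There are at least $2^{\nu/4}$ codewords.
For a codeword $\sigma$, put $X_\sigma=\{*\}\cup\{(e,\sigma_e)\mid e\in[\nu]\}$.
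The vector that equals $0$ on $X_\sigma$ and $M$ elsewhere satisfies \eqref{parity}, because two even patterns never differ in exactly one position.
Applying \eqref{threshold} to a preimage, with $c=M/2$, we obtain a set $U$ with $D(U)=X_\sigma$.
Choose a minimal such set $U_\sigma$.
Inside it, choose a witness $W_*$ for $*$ and a witness $W_e$ for each $(e,\sigma_e)$.

Let $j\in U_\sigma\setminus W_*$, and let $I$ be the set of all $e$ with $(e,\sigma_e)\notin D(U_\sigma\setminus\{j\})$.
The set $D(U_\sigma\setminus\{j\})$ contains $*$, so $I$ is nonempty by minimality.
Since this set is closed, no member of $\mathcal{C}$ meets $I$ in exactly one element.
Thus $|I|>\nu/10^4$, and $j\in W_e$ for all $e\in I$.

Now choose $t=\lceil10^4\ln N\rceil$ positions $e$ independently and uniformly.
Each $j\in U_\sigma\setminus W_*$ is missed by all the chosen sets $W_e$ with probability less than $1/N$.
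Since $p\leq N$, some choice covers $U_\sigma\setminus W_*$.
Hence, $U_\sigma$ is a union of $t+1$ row supports of $P$.
As $U_\sigma$ determines $\sigma$, we get $2^{\nu/4}\leq N^{t+1}$, that is, $(\log N)^2=\Omega(\nu)$.
\end{proof}

\begin{theorem}\label{two}
For infinitely many $n$, there is a system with $n$ unknowns, $O(n)$ equations, entries in $\{0,\varepsilon\}$ and a finite solution, for which every general solution of length at most two has width $2^{\Omega(\sqrt n)}$.
\end{theorem}

\begin{proof}
Take \eqref{pairs} and \eqref{parity} on disjoint sets of unknowns, so that $n=4\nu+2$.
The vector $(0,\dots,0)^T$ is a solution.
Deleting rows from the last factor of a general solution gives a general solution for either part.
Hence, Lemma~\ref{maxmin} or Lemma~\ref{minmax} applies.
\end{proof}

\subsection{Products of arbitrary length}

Let $F\colon\R^p\to\R^n$ be an alternating product of width $N$, with matrices $M_1,\dots,M_k$ in the order of application.
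Let $\Omega_{ij}$ be the set of all sums
\begin{align*}
(M_k)_{i\,h_{k-1}}+(M_{k-1})_{h_{k-1}h_{k-2}}+\cdots+(M_1)_{h_1j}
\end{align*}
whose terms are real.
Then $|\Omega_{ij}|\leq N^{k-1}$, and for all $\bm{u}$ and $i$ there is an index $j$ with $F_i(\bm{u})-u_j\in\Omega_{ij}$.
The following local condition forces several coordinates to share one index $j$.

\begin{definition}
A point $\bm{x}$ of a set $X\subset\R^n$ is \emph{tight} along $(i_0,\dots,i_r)$ if all $\bm{y}\in X$ sufficiently close to $\bm{x}$ satisfy
\begin{align}\label{tight}
y_{i_0}-x_{i_0}\leq y_{i_1}-x_{i_1}\leq\cdots\leq y_{i_r}-x_{i_r}.
\end{align}
\end{definition}

\begin{lemma}\label{count}
On the points of $F(\R^p)$ that are tight along $(i_0,\dots,i_r)$, the vector $(x_{i_{l-1}}-x_{i_l})_{l\in[r]}$ takes at most $N^{(k-1)(r+1)+1}$ values.
\end{lemma}

\begin{proof}
Let $\bm{x}=F(\bm{u})$ be tight, and put $J_i=\{j\mid x_i-u_j\in\Omega_{ij}\}$.
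It suffices to find an index $j$ common to $J_{i_0},\dots,J_{i_r}$.
Indeed, the vector of differences is then determined by $j$ and by one element of each $\Omega_{i_lj}$.

Choose $\delta>0$ smaller than the distance between any two distinct numbers of the form $u_j+\omega$ with $\omega\in\Omega_{ij}$.
We also take it so small that \eqref{tight} holds whenever $\|\bm{y}-\bm{x}\|_\infty\leq\delta$.
For $\bm{v}\in[0,\delta]^p$, the number $f_i(\bm{v})=F_i(\bm{u}+\bm{v})-x_i$ lies in $[0,\delta]$.
Writing $F_i(\bm{u}+\bm{v})=u_j+v_j+\omega$ with $\omega\in\Omega_{ij}$, we get $|u_j+\omega-x_i|\leq\delta$, and hence $u_j+\omega=x_i$.
Thus,
\begin{align}\label{values}
f_i(\bm{v})\in\{v_j\mid j\in J_i\}.
\end{align}

For $U\subset[p]$, let $\bm{v}_U$ equal $\delta$ on $U$ and $0$ elsewhere.
We choose sets $U_0\supset U_1\supset\cdots\supset U_r$ such that $U_l$ is minimal with $f_{i_l}(\bm{v}_{U_l})=\delta$.
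This is possible because $f_{i_0}(\bm{v}_{[p]})=\delta$, and because $f_{i_{l-1}}(\bm{v}_U)=\delta$ implies $f_{i_l}(\bm{v}_U)=\delta$ by \eqref{tight}.

Suppose that $j\in U_l\setminus J_{i_l}$, and decrease the $j$th entry of $\bm{v}_{U_l}$ continuously to $0$.
By \eqref{values}, the value of $f_{i_l}$ stays in $\{0,\delta\}$, and so it remains $\delta$.
This contradicts minimality.
Therefore, $U_r\subset U_l\subset J_{i_l}$ for all $l$.
Finally, $U_r$ is nonempty because $f_{i_r}(\bm{v}_\emptyset)=0$.
\end{proof}

\begin{theorem}\label{tradeoff}
Let $b\geq2$ be an integer.
\begin{enumerate}
\item[(i)] There is an integer system with a finite solution and with $m=2b^2$, $n=2b^2+1$ and $K=2^{b-1}$, for which every general solution of length $k\geq2$ has width at least $(K/2)^{1/(k-1)}$.
\item[(ii)] There is an integer system with a finite solution and with $m=(b+1)^2$ and $n=2b+1$, whose solution set is projectively bounded, for which every general solution of length $k$ has width at least $b^{b/(2k-1)}$.
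\end{enumerate}
\end{theorem}

\begin{proof}
Let $q\geq2$ and $r\geq1$ be integers, and put $\nu=rb$ and $w_t=q^{(t-1)\bmod b}$.
In the unknowns $x_0,\dots,x_\nu$ and $y_1,\dots,y_\nu$, consider the $q\nu$ inequalities
\begin{align}\label{chain}
x_{t-1}\leq\max(x_t+aw_t,\ y_t-a)\qquad(t\in[\nu],\ a=0,\dots,q-1).
\end{align}
For digits $a_1,\dots,a_\nu\in\{0,\dots,q-1\}$, define a point by
\begin{align*}
x_\nu=0,\qquad x_{t-1}=x_t+a_tw_t,\qquad y_t=x_{t-1}+a_t-1.
\end{align*}
It satisfies \eqref{chain} through the first term if $a\geq a_t$, and through the second if $a<a_t$.
Near this point, we have $y_t-a_t<x_{t-1}$, so every nearby solution satisfies $x_{t-1}\leq x_t+a_tw_t$.
Hence, the point is tight along the coordinates $(x_0,x_b,\dots,x_{rb})$.
The $r$ differences $x_{(l-1)b}-x_{lb}$ take all values in $\{0,\dots,q^b-1\}$ independently.
By Lemma~\ref{count}, a general solution of length $k$ and width $N$ satisfies
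\begin{align}\label{bound}
N^{(k-1)(r+1)+1}\geq q^{rb}.
\end{align}

For (i), take $q=2$ and $r=b$.
Then
\begin{align*}
\log_2N\geq\frac{b^2}{(k-1)(b+2)}\geq\frac{b-2}{k-1}.
\end{align*}
For (ii), take $q=b$ and $r=1$.
Append $n$ equations stating that any two unknowns differ by at most $\alpha$, as in~\cite[Lemma~4.1]{ONW}.
For a large integer $\alpha$, the points above remain solutions and remain tight.
Thus, \eqref{bound} gives $N^{2k-1}\geq b^b$.
\end{proof}

For the systems in (i), the bound of Theorem~\ref{main}(i) is optimal up to a factor polynomial in $\log K$.
For the systems in (ii) and $k\geq3$, the least width is $(mn)^{\Theta(1+n/k)}$.
In particular, polynomial width requires length $\Omega(n)$.

\section{General solutions with the least number of parameters}

The product $H$ of Lemma~\ref{select} returns a solution for every input.
We may therefore compose it with any alternating product, and we only have to check that enough inputs of $H$ are still reached.
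We will store the Boolean data in the difference of two parameters.

A vector $\bm{\zeta}$ indexed by literals \emph{displays} an assignment $\sigma$ at level $\mu$ with margin $R$ if $\zeta_\ell\geq\mu+R$ for all true literals $\ell$ and $\zeta_\ell\leq\mu-R$ for all false ones.

\begin{lemma}\label{decode}
Let $\beta$ and $h$ be positive integers, and let $R>0$.
There is an alternating product with two inputs, length $2h$ and width $O(2^\beta+\beta h)$ with the following property.
For each $\sigma\in\{0,1\}^{\beta h}$, there is a number $c$ such that, whenever $|v_1-v_2|\leq2R$, the input $(v_1+c,v_2-c)$ yields $v_1$, $v_2$ and a vector that displays $\sigma$ at level $\mu=(v_1+v_2)/2$ with margin $R$.
\end{lemma}

\begin{proof}
Put $q=2^\beta$ and $\rho_t=(4q)^{t-1}R$, and read $\sigma$ as digits $a_1,\dots,a_h\in\{0,\dots,q-1\}$.
Define
\begin{align*}
\bm{y}^0=(v_1,v_2),\qquad \bm{y}^t=\bm{y}^{t-1}+4\rho_ta_t\,(1,-1).
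\end{align*}
With $c=\sum_t4\rho_ta_t$, the input is $\bm{y}^h$.
By induction, $|y^{t-1}_i-\mu|\leq\rho_t$ for $i=1,2$.

We recover $\bm{y}^{t-1}$ and $a_t$ from $\bm{y}^t$.
For each digit $a$, put
\begin{align*}
\xi_1(a)=y^t_1-4\rho_ta,\qquad \xi_2(a)=y^t_2+4\rho_ta,\qquad \kappa(a)=\min(\xi_1(a),\xi_2(a))+2\rho_t.
\end{align*}
If $a=a_t$, then $\xi_i(a)=y^{t-1}_i$ and $\kappa(a)\geq\mu+\rho_t$.
Otherwise, one of the $\xi_i(a)$ is at most $\mu-3\rho_t$, and so $\kappa(a)\leq\mu-\rho_t$.
It follows that
\begin{align*}
y^{t-1}_i=\max_a\min(\xi_i(a),\kappa(a)).
\end{align*}
For a literal $\ell$ on a bit of the $t$th digit, let $\zeta_\ell$ be the maximum of $\kappa(a)$ over the digits $a$ that make $\ell$ true.
These numbers display $a_t$ with margin $\rho_t\geq R$.
This step takes one min-plus factor and one max-plus factor, and we perform it for $t=h,\dots,1$.
\end{proof}

\begin{theorem}\label{param}
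Suppose that $S(A,B)$ is projectively bounded, contains a finite vector, and has dimension $d$.
For every $p$ with $d\leq p\leq n$, it has a general solution with $p$ parameters, length $O(n)$ and width polynomial in $m$ and $n$.
No general solution has fewer than $d$ parameters.
\end{theorem}

\begin{proof}
The last assertion holds because a piecewise affine map does not increase dimension.
If $p=1$, then $d=1$.
Two finite solutions that are not proportional generate a set of dimension two, so in this case $u\mapsto u\otimes\bm{x}^0$ is a general solution.

Let $p\geq2$.
Take the coding of Proposition~\ref{realcode} with $r=n$, its circuit $\Theta$, and the corresponding $H$ and $\bar{\bm{x}}$ of Lemma~\ref{select}.
Put $E=L+\|\bar{\bm{x}}\|_\infty$ and $R=L+E$.
Divide $[p]$ into groups of two or three indices.
We define $F(\bm{u})$ in three stages.
\begin{enumerate}
\item In each group, apply Lemma~\ref{decode} to the first two parameters, and pass on the third one if there is one.
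Here, we use digits of $\lceil\log_2(mn)\rceil$ bits and $h=O(n)$, so that $\sigma$ can hold three inputs of $\Theta$.
For each $l\in[p]$, this gives a number $v_l$ and a vector indexed by the literals of the inputs of $\Theta$.
\item Extend this vector to a vector $\bm{\zeta}^l$ indexed by all literals of the coding.
For an AND gate $e$ with arguments $f$, put $\zeta^l_{e,1}=\min_f\zeta^l_{f,1}$ and $\zeta^l_{e,0}=\max_f\zeta^l_{f,0}$.
For an OR gate, exchange $\min$ and $\max$.
For a NOT gate, exchange the two entries of its argument.
\item Put $z^l_\ell=\min(v_l,\zeta^l_\ell)$ and $F(\bm{u})=\bigoplus_{l=1}^pH(\bm{z}^l)$.
\end{enumerate}
Each stage has length $O(n)$ and polynomial width.
By Lemma~\ref{select}, every value of $F$ is a solution.

Conversely, let $\bm{x}$ be a finite solution, and write $\bm{x}=\bigoplus_{l=1}^p\lambda_l\otimes\bm{g}^l$ as in Lemma~\ref{tree}, repeating terms if $p>d$.
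By projective boundedness, the tree vectors $\bm{g}^l$ are finite, so their entries lie in $[-L,L]$.
Hence, all entries of $\bm{x}$ are at least $\max_l\lambda_l-L$.
Since the $\lambda_l$ are entries of $\bm{x}$, any two of them differ by at most $L$.

Choose satisfying assignments $\sigma^l$ with $\bm{g}(\sigma^l)=\bm{g}^l$.
By Lemma~\ref{decode}, there is a vector $\bm{u}$ for which the first stage gives $v_l=\lambda_l$ and displays the input bits of $\sigma^l$ with margin $R$.
The level is the mean of two of the coefficients, so it is within $L$ of $\lambda_l$.
By induction over the gates, $\bm{\zeta}^l$ displays all of $\sigma^l$ with the same level and margin.
Thus, $z^l_\ell=\lambda_l$ for the true literals and $z^l_\ell\leq\lambda_l-E$ for the false ones.
Since $(-E)\otimes\bar{\bm{x}}\leq\bm{g}^l$, Lemma~\ref{select} gives $H(\bm{z}^l)=\lambda_l\otimes\bm{g}^l$.
Therefore, $F(\bm{u})=\bm{x}$.
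\end{proof}

\begin{example}
Projective boundedness cannot be omitted from Theorem~\ref{param}.
Consider the inequalities $x_i\leq x_j\oplus x_l$ for all $i,j,l\in[n]$ with $j\neq l$.
A finite vector is a solution if and only if at most one of its entries is below the maximum, so $d=2$.
Let $F$ be a general solution with $p$ parameters, and define $F^0$ and $M$ as in the proof of Lemma~\ref{minmax}.
For any length, the set $\{i\mid F^0_i(\bm{u})<M/2\}$ depends only on $\{j\mid u_j<M/2\}$.
The solutions with one entry $0$ and all other entries $M$ show that every singleton occurs as such a set.
Hence, $2^p\geq n$.
\end{example}

We collect the constructions of polynomial width in an algorithm.
Its input is an integer system that has a finite solution.

\begin{algorithm}\label{alg}
\begin{enumerate}
\item Find a solution $\bm{x}^0\in\mathbb{Z}^n$.
\item Construct the circuit $\Theta$ and the coding of Proposition~\ref{realcode} with $r=n$.
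\item Construct the product $H$ of Lemma~\ref{select}.
\item If $S(A,B)$ is known to be projectively bounded and a number $p$ with $d\leq p\leq n$ is given, return the product of Theorem~\ref{param}.
Otherwise, return the sum of $n$ copies of $H$.
\end{enumerate}
\end{algorithm}

Step 1 is the problem of finding one solution, which any general solution also solves.
It reduces to a mean payoff game~\cite{AGG}, to which the polynomial algorithm of the preprint~\cite{Comin} applies.
None of our proofs depends on that algorithm.
We take $p$ as an input because computing the dimension of a solution set is NP-hard in general~\cite{GP}; the choice $p=n$ is always admissible.

\begin{proposition}
Steps 2--4 of Algorithm~\ref{alg} return a general solution for $S(A,B)$ in time polynomial in $m$, $n$, $\log K$ and the bit length of $\bm{x}^0$.
\end{proposition}

\begin{proof}
Correctness follows from Proposition~\ref{coded} and Theorem~\ref{param}.
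The Frank--Tardos algorithm runs in polynomial time, and then $\Theta$ and its clauses can be written down directly.
For $r=n$, each table has polynomially many entries, all in $\Delta\cup\{\varepsilon\}$.
We may take $c_{jt}=2K$ in the proof of Lemma~\ref{select} and $\bar{\bm{x}}=(L+\|\bm{x}^0\|_\infty)\otimes\bm{x}^0$.
Then $\bar{\bm{x}}$ and $R$ have polynomial bit length.
The constants of Lemma~\ref{decode} have $O(n\log(mn)+\log R)$ bits.
Thus, the output consists of $O(n)$ matrices of polynomial size, and each of their entries is computed in polynomial time.
\end{proof}

\end{document}
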